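# Asymptotic efficiency of penalized splines relative to smoothing splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** O-splines, P-splines and T-splines share the same convergence rates and are usually regarded as low rank substitutes for the smoothing spline. This paper asks whether they can be better than it. The criterion is the maximum of the unweighted $L_2$ risk over a Sobolev class whose order $q$ is that of the penalty. The knots are equally spaced, the spline order is $m\ge2$, the design has a continuous positive limiting density, and each estimator receives its best deterministic tuning. For every such density, O-splines with $m\ge 2q$ have a strictly smaller asymptotic risk constant than both smoothing splines and regression splines. For the uniform density, T-splines never improve on the smoothing spline, and P-splines do so if and only if $q=1$. Cubic P-splines with second order differences improve on the cubic smoothing spline if and only if the density is not uniform. The factor of improvement is unbounded over densities. Whenever there is an improvement, the optimal tuning lies at the breakpoint between the small and the large number of knots scenarios.

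**MSC 2010 subject classifications:** 62G08, 62G20.

**Keywords and phrases:** Nonparametric regression, penalized splines, maximum risk, number of knots, exact constants.

## 1. Introduction

Three types of penalized splines are in common use: O-splines [9], P-splines [6] and T-splines [11]. Their asymptotics are governed by $\lambda K^{2q}$, where $K$ is the number of basis functions, $\lambda$ the smoothing parameter and $q$ the order of the penalty. Claeskens, Krivobokova and Opsomer [4] showed that O-splines converge like regression splines when this quantity is small and like smoothing splines when it is large. Xiao [19] extended the two scenarios to all three types by showing that their penalty matrices have eigenvalues of the same order. Huang and Su [7] obtained rates for general concave likelihoods.

Rates cannot tell whether anything is gained between the two scenarios, or whether the type of penalty matters there. We therefore ask: *can a penalized spline be strictly better than both the regression spline and the smoothing spline, and is the answer the same for the three types?*

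The closest earlier results are as follows. Speckman [16] and Nussbaum [8] constructed minimax spline estimators for Sobolev classes. Carter, Eagleson and Silverman [3] showed that, for equally spaced data, the maximum risk of the cubic smoothing spline is asymptotically 1.083 times the minimax value. The paper [18] shows that P-splines with sufficiently many knots are equivalent to smoothing splines. Schwarz and Krivobokova [14] describe the transition between the scenarios for periodic splines by Fourier methods, which we also use. Numerically, the paper [17] compares O-splines with P-splines, and the paper [10] reports examples in which extra knots increase the error. We know of no comparison of the maximum risk constants of the three types.

Speckman's estimator shows that discarding high frequencies can help; see also [1] for the rate of a truncated eigenbasis. A B-spline basis, however, also distorts the frequencies that it keeps, and the net effect depends on the penalty. Table 1 summarizes the answers.

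TABLE 1

*Does the best penalized spline have a smaller asymptotic maximum $L_2$ risk than the best smoothing spline? The setting is that of Section 2, with equally spaced knots, $m\ge2$ and a Sobolev class of order $q$. Every type improves on the regression spline (Theorem 5.3).*

| | Uniform density | Non-uniform density |
|---|---|---|
| O-splines, $m\ge 2q$ | ✓ (Thm 5.3) | ✓ (Thm 5.3) |
| P-splines, $q=1$ | ✓ (Thm 5.3) | ✓ (Thm 5.3) |
| P-splines, $q=2<m$ | no (Thm 5.4) | ✓ (Thm 5.3) |
| P-splines, $3\le q<m$ | no (Thm 5.4) | for some densities (Rem 5.3) |
| T-splines | no (Thm 5.4) | for some densities (Rem 5.3) |

The proofs rest on two key results.

- The maximum bias is an operator norm, so a boundary effect could dominate it. We show that, for O-splines and P-splines, the boundary does not affect the first correction caused by the knots; see Proposition 4.3.
- For the uniform density and a difference penalty of order $q\ge2$, we prove an inequality between bias and variance that holds at every value of $\lambda K^{2q}$; see Theorem 5.4.

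The paper proceeds as follows. Section 2 defines the estimators and the risk. Section 3 gives the properties of the penalties. Section 4 treats bias and variance, and Section 5 contains the main theorems. Proofs are in Section 6, and technical lemmas are in Appendix A.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $\|\cdot\|_\infty$ for the supremum norm. The Sobolev space of order $q$ is $H^q$, and $H_0^q$ is its subspace on which the derivatives of order below $q$ vanish at 0 and 1. The notation $x\sim y$ means $x/y\to1$, and $x\asymp y$ means that $x/y$ is bounded away from 0 and $\infty$. Constants $C>0$ may change from line to line. Throughout, $a=1/(2q)$.

## 2. Penalized splines

### 2.1. The estimators

Let $y_i=f(x_i)+e_i$, $1\le i\le n$, where $x_i\in[0,1]$ and the errors are uncorrelated with mean 0 and variance $\sigma^2>0$. Fix integers $m\ge2$ and $1\le q\le m$, and put $r=m-q$.

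Let $h^{-1}$ be a positive integer and let $N^{[m]}$ be the cardinal B-spline of order $m$, supported on $[0,m]$. Write $N_j(x)=N_j^{[m]}(x)=N^{[m]}(x/h-j)$. The restrictions of the $N_j$ to $[0,1]$ span the spline space $\mathcal S$, of dimension $K=h^{-1}+m-1$. The estimator is

$$
\hat f=\arg\min_{s\in\mathcal S}\Big[\frac1n\sum_{i=1}^n\{y_i-s(x_i)\}^2+\lambda J(s)\Big].
$$

For $s=\sum_j\theta_jN_j$, let $d(s)=h^{-q}\Delta^q\theta\in\mathbb R^{K-q}$ be the vector of scaled $q$th differences. The penalties are:

- O-splines ($q<m$): $J(s)=\|s^{(q)}\|^2$.
- P-splines ($q<m$): $J(s)=h\sum_jd_j(s)^2$.
- T-splines ($q=m$): $J(s)=h\sum_jd_j(s)^2$.

For $q<m$ we have $s^{(q)}=\sum_jd_j(s)N_j^{[r]}$. Thus $\|s^{(q)}\|^2\le J(s)$, and O-splines coincide with P-splines when $r=1$. For $q=m$, the numbers $hd_j(s)$ are the jumps of $s^{(m-1)}$, so $J$ is a multiple of the ridge penalty on the truncated power coefficients. We write $J(s,t)$ for the associated bilinear form, and set

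$$
\eta=\lambda h^{-2q},\qquad h_e=\max(h,\lambda^{a}).
$$

The regression spline is the case $\lambda=0$, allowed whenever the minimizer is unique. The smoothing spline has $\mathcal S=H^q$ and $J(s)=\|s^{(q)}\|^2$. For it we put $h=0$ and $\eta=\infty$, and statements about $\eta\to\infty$ include it.

### 2.2. Maximum risk

Let $Q_n$ be the empirical distribution function of the design.

**Assumption 1.** *$\|Q_n-Q\|_\infty=o(n^{-1/(2q+1)})$, where $Q$ has a continuous density $\rho$ on $[0,1]$ with $\rho_0=\min\rho>0$.*

Assumption 1 is in force throughout. It holds almost surely for a random sample from $Q$, in which case all risks are conditional on the design.

For fixed $L>0$, define

$$
R_n(K,\lambda)=\sup_{\|f^{(q)}\|\le L}\mathbb E\|\hat f-f\|^2=L^2B_n+\frac{\sigma^2}{n}V_n .
$$

Here $B_n=\sup_{\|f^{(q)}\|\le1}\|f-\mathbb E\hat f\|^2$, and $\sigma^2V_n/n$ is the integrated variance. We compare

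$$
R_n^*=\inf_{K,\lambda}R_n(K,\lambda),\qquad R_n^R=\inf_KR_n(K,0),
$$

and $R_n^S$, the infimum over $\lambda$ of the maximum risk of the smoothing spline. We shall repeatedly use the identity

$$
\min_{t>0}\Big(L^2bt^{2q}+\frac{\sigma^2v}{nt}\Big)=\alpha_n(b^av)^{\frac{2q}{2q+1}},\qquad 
\alpha_n=(2q+1)L^{\frac2{2q+1}}\Big(\frac{\sigma^2}{2qn}\Big)^{\frac{2q}{2q+1}}. \tag{2.1}
$$

A *tuning* is a deterministic sequence $(K,\lambda)$ indexed by $n$. It is *regular* if $h_e\asymp n^{-1/(2q+1)}$. All statements on tunings also hold along subsequences.

## 3. Properties of the penalties

For $j\ge1$, let

$$
Z_j(\xi)=\sum_{l\in\mathbb Z}(\xi+2\pi l)^{-2j},\qquad \Lambda_j(\xi)=\{2\sin(\xi/2)\}^{2j}Z_j(\xi),\qquad \kappa_j=\sum_{l\ne0}(2\pi l)^{-2j}.
$$

The positive trigonometric polynomial $\Lambda_j$ is the symbol of the Gram matrix of the cardinal B-splines of order $j$ [13]. Away from the boundary, the penalty matrix is $h^{1-2q}$ times a Toeplitz matrix. Its symbol is $p(\xi)=\{2\sin(\xi/2)\}^{2q}\Lambda_r(\xi)$ for O-splines, and $p(\xi)=\{2\sin(\xi/2)\}^{2q}$ for the other two types. Define, by continuity where necessary,

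$$
\nu(\xi)=\frac{p(\xi)}{\Lambda_m(\xi)},\qquad \tau(\xi)=\frac{\xi^{-2m}}{Z_m(\xi)}.
$$

For all three types $\nu(\xi)\asymp\xi^{2q}$ on $(0,\pi]$, which explains their common rates. They differ in the next term.

**Lemma 3.1.** *The function $\varphi(\xi)=\nu(\xi)/\xi^{2q}$ is continuous and positive on $[0,\pi]$, and $\varphi(\xi)=1+\kappa\xi^{2k}+o(\xi^{2k})$ as $\xi\to0$, where*

$$
(k,\kappa)=\begin{cases}(r,\ \kappa_r)&\text{for O-splines},\\ (1,\ r/12)&\text{for P-splines},\\ (q,\ -\kappa_q)&\text{for T-splines}.\end{cases}
$$

*For O-splines, $\varphi\ge1$ on $[0,\pi]$.*

The same pair $(k,\kappa)$ governs an approximation problem on $[0,1]$. For O-splines, let $T$ be the $L_2$ projection onto the span of the $N_j^{[r]}$. For P-splines, let $Tw=h^{-1}\sum_j\langle w,N_j^{[r]}\rangle N_j^{[r]}$.

**Lemma 3.2.** *Let $q<m$ and $w\in H_0^1$. Then $0\le\langle w,(I-T)w\rangle\le Ch^2\|w'\|^2$. If $w$ is also smooth on $[0,1]$, then*

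$$
\langle w,(I-T)w\rangle^{1/2}\le\kappa^{1/2}h^k\|w^{(k)}\|+Ch^{k+1}\|w^{(k+1)}\|+Ch^{k+1/2}\|w^{(k)}\|_\infty .
$$

## 4. Asymptotic bias and variance

Only regular tunings need to be studied.

**Lemma 4.1.** *Every tuning with $R_n=O(\alpha_n)$ is regular.*

Define

$$
I_q=\int_0^\infty\frac{dt}{(1+t^{2q})^2}=\frac{(1-a)\pi a}{\sin\pi a},\qquad 
v(\eta)=\frac1\pi\int_0^1\!\!\int_0^\pi\frac{d\xi\,dx}{\rho(x)\{1+\eta\nu(\xi)/\rho(x)\}^{2}} .
$$

**Proposition 4.1** (Variance). *Consider a regular tuning. If $\eta\to\eta_0\in[0,\infty)$, then $hV_n\to v(\eta_0)$. If $\eta\to\infty$, then $\lambda^aV_n\to\pi^{-1}I_q\int\rho^{a-1}$.*

**Proposition 4.2** (Lower bounds on the bias). *Consider a regular tuning. If $\eta\to\eta_0\in[0,\infty)$, then for every $\xi\in(0,\pi]$,*

$$
\liminf\frac{B_n}{h^{2q}}\ge\max\Big[\pi^{-2q},\ \xi^{-2q}\{1-\tau(\xi)(2\vartheta_0-\vartheta_0^2)\}\Big],\qquad \vartheta_0=\frac{\rho_0}{\rho_0+\eta_0\nu(\xi)}.
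$$

*If $\eta\to\infty$, then $\liminf 4\rho_0B_n/\lambda\ge1$.*

**Proposition 4.3** (Upper bounds on the bias). *Consider a regular tuning, and for $\eta>0$ put $\zeta=(\rho_0/\eta)^a$.*

*(a) If $\eta\to\eta_0\in[0,\infty)$, then $\limsup B_n/h^{2q}\le\pi^{-2q}+C\eta_0^2$.*

*(b) If $\eta\to\infty$, then $\limsup4\rho_0B_n/\lambda\le1$.*

*(c) If $q<m$ and $\eta$ does not depend on $n$, then*

$$
\limsup_{n\to\infty}\frac{4\rho_0B_n}{\lambda}\le1+\kappa\zeta^{2k}+o(\zeta^{2k})\qquad(\eta\to\infty).
$$

## 5. Comparison of maximum risks

### 5.1. The two scenarios

Let

$$
\gamma_R=\frac1\pi\int_0^1\frac1\rho,\qquad \gamma_S=\frac{I_q}{\pi(4\rho_0)^a}\int_0^1\rho^{a-1}.
$$

**Theorem 5.1.** *Suppose that Assumption 1 holds, and consider a regular tuning of any of the three types.*

*(a) If $\eta\to0$, then $R_n\sim L^2(h/\pi)^{2q}+\sigma^2(nh)^{-1}\int\rho^{-1}$.*

*(b) If $\eta\to\infty$, then $R_n\sim L^2\lambda/(4\rho_0)+\sigma^2I_q(\pi n\lambda^a)^{-1}\int\rho^{a-1}$.*

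*Consequently, $R_n^R\sim\alpha_n\gamma_R^{2q/(2q+1)}$ and $R_n^S\sim\alpha_n\gamma_S^{2q/(2q+1)}$. These are also the best asymptotic risks attainable with $\eta\to0$ and with $\eta\to\infty$, respectively.*

**Remark 5.1.** Within either scenario, the three types agree even in their constants. For $q=2$ and $\rho\equiv1$ we have $\gamma_S=3/16$. The minimax risk corresponds to $8/(15\pi)$, which recovers the ratio $(45\pi/128)^{4/5}\approx1.083$ of [3].

### 5.2. The breakpoint

For $0\le k<2q$, define

$$
M_k=\frac{\Gamma(1+a+k/q)\,\Gamma(2-a-k/q)}{\Gamma(1+a)\,\Gamma(2-a)},\qquad 
\Theta_k=\frac{\int\rho^{a-1}(\rho/\rho_0)^{k/q}}{\int\rho^{a-1}} .
$$

For $k\ge1$ we have $\Theta_k\ge1$, with equality only if $\rho\equiv1$. Let $R_n[\eta]=\inf_KR_n(K,\eta h^{2q})$ be the best risk at a given $\eta$, and recall that $\zeta=(\rho_0/\eta)^a$.

**Theorem 5.2.** *Suppose that Assumption 1 holds. Let first $n\to\infty$ and then $\eta\to\infty$.*

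*(a) For P-splines, and for O-splines with $m<3q$, the lower and upper limits of $R_n[\eta]/R_n^S$ both equal*

$$
1-\frac{\kappa\,(M_k\Theta_k-1)}{2q+1}\,\zeta^{2k}+o(\zeta^{2k}).
$$

*(b) For O-splines with $m\ge3q$, the upper limit is at most $1-C^{-1}\zeta^{4q-1}$ for large $\eta$.*

*(c) For T-splines, the lower limit is at least*

$$
1+\frac{\kappa_q(M_q\Theta_q+2)}{2q+1}\,\zeta^{2q}+o(\zeta^{2q}).
$$

**Theorem 5.3** (Improvement). *Suppose that Assumption 1 holds. For every type, $\limsup R_n^*/R_n^R<1$. Moreover, $\limsup R_n^*/R_n^S<1$ in each of the following cases:*

*(a) O-splines with $m\ge2q$, or P-splines with $q=1$;*

*(b) O-splines with $m=2q-1$, or P-splines with $q=2<m$, provided that $\rho\not\equiv1$;*

*(c) any type, provided that $\gamma_R\le\gamma_S$.*

*Whenever $\limsup R_n^*/R_n^S<1$, every tuning with $R_n\sim R_n^*$ satisfies $\lambda K^{2q}\asymp1$ and $K\asymp n^{1/(2q+1)}$.*

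**Theorem 5.4** (No improvement). *Suppose that Assumption 1 holds with $\rho\equiv1$, and consider T-splines, or P-splines with $q\ge2$. Then $R_n^*\sim R_n^S$. Every tuning with $\lambda K^{2q}=O(1)$ satisfies $\liminf R_n/R_n^S>1$.*

**Remark 5.2.** Take the usual choice $m=4$, $q=2$. Cubic O-splines beat the cubic smoothing spline for every density. Cubic P-splines beat it if and only if the density is not uniform. They lie on the borderline because $M_{q-1}=1$.

**Remark 5.3.** For the uniform density, the gain certified by Theorem 5.2 is small: its leading term for cubic O-splines is $1/(5400\eta)$. Over densities, the gain is unbounded. If $\rho(x)\propto x+\varepsilon$, then $\gamma_S/\gamma_R\asymp\varepsilon^{-a}/\log(1/\varepsilon)$ as $\varepsilon\to0$. Hence $\liminf_nR_n^S/R_n^*\to\infty$ for all three types. The reason is that the local bandwidth $(\lambda/\rho)^a$ of the smoothing spline [15] must be small enough where the data are sparsest. It is then too small elsewhere, while the knots keep the bandwidth of a penalized spline from falling below the order of $h$.

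**Remark 5.4.** For the uniform density, the theorems decide every case except O-splines with $q+2\le m\le2q-1$, which requires $q\ge3$. When there is an improvement, we do not determine the limit of $R_n^*/R_n^S$. We also do not treat data-driven tuning or weighted losses.

## 6. Proofs

Equip $\mathcal S$ with the inner product $\langle s,t\rangle_\lambda=\int st\rho+\lambda J(s,t)$, and let $k_x$ be its reproducing kernel. Define the population smoother $S:L_2\to\mathcal S$ by $\langle Sf,t\rangle_\lambda=\int ft\rho$ for all $t\in\mathcal S$. It is a contraction on $L_2(\rho)$. Put

$$
B=\sup_{\|f^{(q)}\|\le1}\|f-Sf\|^2,\qquad V=\iint k_x(y)^2\rho(y)\,dy\,dx .
$$

By Lemma A.2, it suffices to prove Propositions 4.1–4.3 for $B$ and $V$. We use freely the stability of B-splines, $\|\sum\theta_jN_j\|^2\asymp h\sum\theta_j^2$, and its consequence $J(s)\le Ch^{-2q}\|s\|^2$.

### 6.1. Proofs for Section 3

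*Proof of Lemma 3.1.* We have $\nu=Z_r/Z_m$ for O-splines, and $1/\nu=\{2\sin(\xi/2)\}^{2r}Z_m$ otherwise. Insert

$$
\xi^{2j}Z_j(\xi)=1+\kappa_j\xi^{2j}+o(\xi^{2j}),\qquad \{2\sin(\xi/2)\}^{2r}=\xi^{2r}\{1-r\xi^2/12+O(\xi^4)\}.
$$

For the last claim, $Z_r/Z_m$ is a weighted mean of the numbers $(\xi+2\pi l)^{2q}$, each of which is at least $\xi^{2q}$. □

*Proof of Lemma 3.2.* Consider P-splines first. Extend $w$ by zero and let $\bar w_j=h^{-1}\int wN_j^{[r]}$. Since the B-splines sum to one,

$$
\langle w,(I-T)w\rangle=\sum_j\int_{\mathbb R}(w-\bar w_j)^2N_j^{[r]} . \tag{6.1}
$$

This holds for all $w\in L_2$, so $0\le T\le I$. Poincaré's inequality gives the first claim.

The terms in (6.1) whose support is not contained in $[0,1]$ total at most $Ch^3\|w'\|_\infty^2$. In each other term, replace $w$ by a linear function with slope $b_j=h^{-1}\int w'N_j^{[r]}$. By Poincaré's inequality, this changes the square root of the sum by at most $Ch^2\|w''\|$. The density $N^{[r]}$ has variance $r/12$, so the new sum is $(rh^2/12)\,h\sum b_j^2$. By Jensen's inequality it is at most $(rh^2/12)\|w'\|^2$.

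Now consider O-splines, and write $T_P$ for the previous operator. The first claim follows from

$$
\|(I-T)w\|^2\le\|(I-T_P)w\|^2\le\langle w,(I-T_P)w\rangle .
$$

For the second we follow [2]. Let $\beta_r$ be the periodic Bernoulli polynomial of degree $r$, divided by $r!$. Parseval's identity gives $\int_0^1\beta_r^2=\kappa_r$. For a polynomial $P$ of degree at most $r$, the function $P^\#=P-h^rP^{(r)}\beta_r(\cdot/h)$ is a spline of order $r$.

Let $P_j$ be the least squares polynomial of degree at most $r$ for $w$ on one knot interval in $[0,1]\cap\operatorname{supp}N_j^{[r]}$. Let $\mathcal Qw$ be the spline whose $j$th coefficient is that of $P_j^\#$. The operator $\mathcal Q$ is local, is bounded in $L_2$, and maps $P$ to $P^\#$.

For a knot interval $I$, let $I'$ be its $rh$-neighbourhood in $[0,1]$. Choose $P$ so that $P^{(r)}$ is the mean of $w^{(r)}$ on $I$ and $\|w-P\|_{L_2(I')}\le Ch^{r+1}\|w^{(r+1)}\|_{L_2(I')}$. Then

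$$
\|w-\mathcal Qw\|_{L_2(I)}\le\kappa_r^{1/2}h^r\|w^{(r)}\|_{L_2(I)}+Ch^{r+1}\|w^{(r+1)}\|_{L_2(I')}.
$$

Summing over $I$ by Minkowski's inequality completes the proof. □

### 6.2. Proofs for Section 4

We first compute the action of $S$ on oscillating functions. The operator is extended to complex functions by linearity, which does not change $B$.

**Lemma 6.1.** *Consider a regular tuning and real $\omega=\omega_n$ with $\omega h_e=O(1)$. Put $\xi=\omega h$, and suppose that $\eta\nu(\xi)\to\mu$ and $\tau(\xi)\to\tau_0$. For the smoothing spline, suppose that $\lambda\omega^{2q}\to\mu$ and put $\tau_0=1$. Let $\vartheta=\rho/(\rho+\mu)$ and $f(x)=\chi(x)e^{\mathrm i\omega x}$, with $\chi\in L_2$ fixed. Then*

$$
\|Sf\|^2\to\tau_0\int|\chi|^2\vartheta^2,\qquad \|f-Sf\|^2\to\int|\chi|^2\{1-\tau_0(2\vartheta-\vartheta^2)\}.
$$

*Proof.* Since $S$ is uniformly bounded, we may assume that $\chi_0=\vartheta\chi$ is smooth and compactly supported in $(0,1)$. Let $\hat N=\int N^{[m]}(t)e^{\mathrm i\xi t}dt$, and define

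$$
\psi=\frac{\hat N}{\Lambda_m(\xi)}\sum_je^{\mathrm i\xi j}N_j,\qquad s=\frac{\hat N}{\Lambda_m(\xi)}\sum_j\chi_0(jh)e^{\mathrm i\xi j}N_j=\chi_0\psi+O(h).
$$

Then $\int_{\mathbb R}\psi N_j=\int_{\mathbb R}e^{\mathrm i\omega x}N_j=h\hat Ne^{\mathrm i\xi j}$. Because $p^{(l)}(\xi)=O(|\xi|^{2q-l})$ for $l\le2q$, a Taylor expansion of $\chi_0$ gives

$$
\lambda J(s,N_j)=h\hat Ne^{\mathrm i\xi j}\chi_0(jh)\,\eta\nu(\xi)+O\Big(h\eta\sum_{l=1}^{2q}h^l|\xi|^{2q-l}\Big).
$$

The remainder is $O(hh_e)$, since $\eta\le(h_e/h)^{2q}$ and $\xi=O(h/h_e)$. Now $\rho\chi=(\rho+\mu)\chi_0$ and $\rho$ is uniformly continuous. Therefore

$$
\langle s-Sf,N_j\rangle_\lambda=\int(s-f)N_j\rho+\lambda J(s,N_j)=o(h)
$$

uniformly in $j$. Stability of the basis yields $\|s-Sf\|_\lambda\to0$.

The functions $|\psi|^2$ and $\psi e^{-\mathrm i\omega x}$ are bounded and $h$-periodic. Both have mean $|\hat N|^2/\Lambda_m(\xi)=\tau(\xi)$, and the two limits follow.

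For the smoothing spline, take $s=\chi_0e^{\mathrm i\omega x}$ and use $\lambda(-1)^qs^{(2q)}=\mu s+o(1)$. □

*Proof of Proposition 4.1.* Since $Sf(x)=\int k_xf\rho$, Plancherel's theorem gives

$$
V=\frac1{2\pi}\int_{\mathbb R}\big\|S(\rho^{-1/2}e^{\mathrm i\omega\cdot})\big\|^2d\omega . \tag{6.2}
$$

The integrand is uniformly bounded. We check that its tails are negligible. By Lemma A.1,

$$
\|k_x\|^2+h_e\|k_x\|_\infty^2+h_e^2\|k_x'\|^2\le C/h_e .
$$

Approximate $\rho^{1/2}$ uniformly within $\varepsilon$ by a $C^1$ function $\tilde\rho$, and integrate by parts in the Fourier transform of $k_x\tilde\rho1_{[0,1]}$. For $\Omega\ge1$, this shows that the range $|\omega|>\Omega/h_e$ contributes at most $(C\varepsilon^2+C_\varepsilon/\Omega)/h_e$ to (6.2). Hence we may pass to the limit under the integral after rescaling.

If $\eta\to\eta_0<\infty$, substitute $\omega=\xi/h$ and apply Lemma 6.1 with $\mu=\eta_0\nu(\xi)$. The limit is $v(\eta_0)$, because $\nu$ is even and periodic and $\sum_l\tau(\xi+2\pi l)=1$. If $\eta\to\infty$, substitute $\omega=t\lambda^{-a}$ and apply the lemma with $\mu=t^{2q}$ and $\tau_0=1$. □

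*Proof of Proposition 4.2.* Some nonzero $f$ in the span of $\cos\pi jx$, $0\le j\le K$, is orthogonal to $\mathcal S$. It satisfies $\|f-Sf\|\ge\|f\|\ge(\pi K)^{-q}\|f^{(q)}\|$. Since $Kh\to1$, this gives the bound $\pi^{-2q}$.

For the other bounds, apply Lemma 6.1 with a smooth $\chi$ supported where $\rho\le\rho_0+\varepsilon$, so that $\|f^{(q)}\|\sim\omega^q\|\chi\|$. Take $\omega=\xi/h$ if $\eta\to\eta_0$, and $\omega=(\rho_0/\lambda)^a$ if $\eta\to\infty$. Then let $\varepsilon\to0$. □

*Proof of Proposition 4.3(a).* Let $\|f^{(q)}\|\le1$, and let $\Pi$ be the $L_2$ projection onto $\mathcal S$. Sande, Manni and Speleers [12] proved that, for splines of maximal smoothness, order $m\ge q$ and maximal knot spacing $h$,

$$
\|f-\Pi f\|\le(h/\pi)^q\|f^{(q)}\|.
$$

Put $t=Sf-\Pi f$. Then $\|f-Sf\|^2=\|f-\Pi f\|^2+\|t\|^2$ and

$$
\rho_0\|t\|^2\le\|t\|_\lambda^2=\langle f-\Pi f,\rho t\rangle-\lambda J(\Pi f,t).
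$$

Multiplying each coefficient of $t$ by a value of $\rho$ on the corresponding support gives a spline within $o(1)\|t\|$ of $\rho t$. So the first term is $o(h^q)\|t\|$. Comparing $\Pi f$ with the spline $s_f$ of Lemma A.1 gives $J(\Pi f)\le C$. So the second term is at most $C\eta h^q\|t\|$ in absolute value. Hence $\|t\|\le\{C\eta+o(1)\}h^q$. □

*Proof of Proposition 4.3(b) and (c).* Let $\ell=\lambda/\rho_0$ and $\omega_0=\ell^{-a}$, so that $\zeta=h\omega_0$.

*Step 1: duality.* Let $\mathcal U$ be the orthogonal complement in $L_2$ of the polynomials of degree below $q$. For $u\in\mathcal U$, put

$$
Wu(t)=\int_t^1\frac{(x-t)^{q-1}}{(q-1)!}u(x)\,dx .
$$

Then $W$ maps $\mathcal U$ onto $H_0^q$, $(Wu)^{(q)}=(-1)^qu$, and $\langle u,f\rangle=\langle Wu,f^{(q)}\rangle$ by Taylor's formula.

Given $g\in L_2$, let $s\in\mathcal S$ solve $\langle s,t\rangle_\lambda=\langle g,t\rangle$ for all $t\in\mathcal S$. Put $u=g-\rho s$. Then $\|u\|\le C\|g\|$ and

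$$
\langle u,t\rangle=\lambda J(s,t),\qquad t\in\mathcal S. \tag{6.3}
$$

In particular $u\in\mathcal U$. With $w=Wu$ we have $\langle g,f-Sf\rangle=\langle u,f\rangle=\langle w,f^{(q)}\rangle$. Therefore

$$
B=\sup_{g\ne0}\|w\|^2/\|g\|^2 .
$$

Expanding the square of $g=u+\rho s$ gives

$$
\|g\|^2=4\rho_0\langle u,s\rangle+D,\qquad D=\|u+(\rho-2\rho_0)s\|^2+4\rho_0\int(\rho-\rho_0)s^2 . \tag{6.4}
$$

Since $u-\rho_0s=\{u+(\rho-2\rho_0)s\}-(\rho-\rho_0)s$, we have $\|u-\rho_0s\|^2\le CD$. Plancherel's theorem, applied to the zero extension of $w$, gives

$$
h^2\|w'\|^2\le\zeta^2(\|w\|^2+\ell\|u\|^2). \tag{6.5}
$$

*Step 2: proof of (b).* For $q<m$, equation (6.3) says that $\lambda s^{(q)}=Tw$. Hence $\lambda\langle u,s\rangle=\langle w,Tw\rangle$. The same holds for the smoothing spline with $T=I$.

For T-splines, (6.3) says that $\lambda d(s)$ is the vector of values of $w$ at the interior knots. Then $\lambda\langle u,s\rangle=h\sum_jw(jh)^2$, which is within $2h\|w\|\|w'\|$ of $\|w\|^2$.

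In all cases, Lemma 3.2 and (6.5) give, for $\zeta\le1$,

$$
\lambda\langle u,s\rangle\ge(1-C\zeta)\|w\|^2-C\zeta\ell\|g\|^2 .
$$

By (6.4), $4B/\ell\le1+C\zeta$ for small $\zeta$. This proves (b).

*Step 3: reduction to frequencies near $\omega_0$.* Let $q<m$. On $\mathcal U$, define

$$
A=W^*W/\ell,\qquad E=W^*(I-T)W/\ell,\qquad H=I+A .
$$

The projection of $\rho_0s$ onto $\mathcal U$ is $\rho_0W^*s^{(q)}=(A-E)u$. Thus Step 1 and Lemma 3.2 give

$$
\|g\|^2=4\langle u,(A-E)u\rangle+D,\qquad \|(I-A+E)u\|^2\le CD,\qquad 0\le E\le C\zeta^2H. \tag{6.6}
$$

The eigenvalues of $A$ are $(\omega_0/\omega_j)^{2q}$, $j\ge1$, with $\omega_j$ as in Lemma A.3. The operator $W$ maps the eigenfunctions of $A$ to multiples of the functions $\phi_j$ in that lemma.

Fix $\varepsilon\in(0,1/2)$. Write $u=u_0+u_1$, where $u_0$ is the component belonging to $|\omega_j/\omega_0-1|\le\varepsilon$. On the complementary subspace, $|I-A|\ge C^{-1}\varepsilon H$. By (6.6),

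$$
\|H^{1/2}u_1\|\le\frac C\varepsilon\|H^{-1/2}(I-A)u\|\le\frac C\varepsilon\big(D^{1/2}+\zeta\|E^{1/2}u\|\big).
$$

Since $\|E^{1/2}u_1\|\le C\zeta\|H^{1/2}u_1\|$, it follows that

$$
(1-C\zeta^2/\varepsilon)\|E^{1/2}u\|\le\|E^{1/2}u_0\|+C\zeta D^{1/2}/\varepsilon .
$$

Hence, if $\zeta$ is small enough in terms of $\varepsilon$,

$$
\langle u,Eu\rangle\le(1+\varepsilon)\langle u_0,Eu_0\rangle+D/4. \tag{6.7}
$$

*Step 4: proof of (c).* For fixed $\eta$ we have $\omega_0\to\infty$, so $\varepsilon\omega_0\ge1$ for large $n$. Apply Lemmas 3.2 and A.3 to $Wu_0$. This gives

$$
\langle u_0,Eu_0\rangle\le\kappa\zeta^{2k}(1+C\varepsilon+C\zeta^{1/2})\langle u_0,Au_0\rangle .
$$

Also $\langle u_0,Au_0\rangle\le\langle u,Au\rangle=\|w\|^2/\ell$. Combining this with (6.6) and (6.7), we obtain for small $\zeta$

$$
\|g\|^2\ge4\{1-(1+C\varepsilon)\kappa\zeta^{2k}\}\|w\|^2/\ell .
$$

Since $\varepsilon$ is arbitrary, (c) follows. □

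*Proof of Lemma 4.1.* Let $t_n=n^{-1/(2q+1)}$, and suppose that $R_n=O(\alpha_n)$.

Suppose that $h_e/t_n\to0$ along a subsequence. Simultaneous diagonalization of the empirical Gram matrix and the penalty matrix shows that $\operatorname{var}\hat f(x)$ is nonincreasing in $\lambda$. For the smoothing spline, this is done in the space of natural splines with knots at the design points. Raise $\lambda$ to $(\varepsilon t_n)^{2q}$. Proposition 4.1 then shows that the original tuning has $V_n\ge(C\varepsilon t_n)^{-1}$ for large $n$. As $\varepsilon$ is arbitrary, this contradicts $R_n=O(\alpha_n)$.

Suppose next that $h_e/t_n\to\infty$ along a subsequence. Take $f=\cos\omega x$ with $\omega=\varepsilon/t_n$, and let $s=\mathbb E\hat f$. Then $\|f-s\|^2\le B_n\omega^{2q}\le C\varepsilon^{2q}$, so $\langle f,s\rangle\ge1/4$ for small $\varepsilon$ and large $n$. Comparing $s$ with the zero function in the noiseless criterion gives $\lambda J(s)\le1$. Hence $\|s\|_\lambda\le C$. Integration by parts and Lemma A.1 give

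$$
|\langle f,s\rangle|\le\frac{\|s\|_\infty+\|s'\|}{\omega}\le\frac{C}{\omega\min(h_e,1)}\to0,
$$

a contradiction. □

### 6.3. Proofs for Section 5

*Proof of Theorem 5.1.* Parts (a) and (b) follow from Propositions 4.1–4.3. The remaining claims follow from (2.1) and Lemma 4.1. □

For the remaining proofs, let $U$ be a positive random variable with density $4qI_q^{-1}t^{2q}(1+t^{2q})^{-3}$. Integration by parts shows that this is a density, and the beta integral gives $\mathbb EU^{2k}=M_k$. In particular,

$$
M_{q-1}=1,\qquad M_q=\frac{2q+1}{2q-1},\qquad M_k\ge M_q^{k/q}>1\quad(q\le k<2q). \tag{6.8}
$$

*Proof of Theorem 5.2.* Put $z=z(x)=\zeta\{\rho(x)/\rho_0\}^a$. The substitution $\xi=zt$ gives

$$
v(\eta)=\frac1\pi\int_0^1\frac z\rho\int_0^{\pi/z}\frac{dt}{\{1+t^{2q}\varphi(zt)\}^2}\,dx .
$$

Suppose that $k<2q$. By Lemma 3.1, the inner integrand differs from $(1+t^{2q})^{-2}$ by at most $Cz^{2k}t^{2q+2k}(1+t^{2q})^{-3}$, which is integrable in $t$. The range $t>\pi/z$ contributes $O(z^{4q-1})=o(z^{2k})$ to $I_q$. By dominated convergence, the inner integral is $I_q\{1-a\kappa M_kz^{2k}+o(z^{2k})\}$. Hence

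$$
v(\eta)=4^a\zeta\gamma_S\{1-a\kappa M_k\Theta_k\zeta^{2k}+o(\zeta^{2k})\}. \tag{6.9}
$$

Next apply Proposition 4.2 with $\xi=\zeta$, so that $\vartheta_0=1/\{1+\varphi(\zeta)\}$. Note that

$$
1-\tau(2\vartheta_0-\vartheta_0^2)=(1-\vartheta_0)^2+(1-\tau)(2\vartheta_0-\vartheta_0^2).
$$

The first term is $\{1+\kappa\zeta^{2k}+o(\zeta^{2k})\}/4$. The second is $\frac34\kappa_m\zeta^{2m}\{1+o(1)\}$.

For $q<m$, combine this with Proposition 4.3(c). The lower and upper limits of $B_n/h^{2q}$ are both

$$
\tfrac14\zeta^{-2q}\{1+\kappa\zeta^{2k}+o(\zeta^{2k})\}. \tag{6.10}
$$

For T-splines, the lower limit is at least $\frac14\zeta^{-2q}\{1+2\kappa_q\zeta^{2q}+o(\zeta^{2q})\}$. Parts (a) and (c) now follow from (6.9), (2.1) and Lemma 4.1.

In case (b) we have $\varphi\ge1$, so the inner integral is at most

$$
I_q-\int_{\pi/z}^\infty(1+t^{2q})^{-2}dt\le I_q-C^{-1}z^{4q-1}.
$$

Since $2k\ge4q$, this gain dominates the correction in (6.10). □

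*Proof of Theorem 5.3.* The function $v$ has a strictly negative right derivative at 0. Hence

$$
(\pi^{-2q}+C\eta^2)^av(\eta)<\gamma_R
$$

for small $\eta>0$. Propositions 4.1 and 4.3(a), with (2.1), give $\limsup R_n^*/R_n^R<1$. This also proves case (c).

In case (a) we have $k\ge q$. Either Theorem 5.2(b) applies, or $M_k\Theta_k>1$ by (6.8). In case (b) we have $k=q-1\ge1$, so $M_k=1$ and $\Theta_k>1$. In both cases, Theorem 5.2 with a large fixed $\eta$ gives the claim.

Finally, a tuning with $R_n\sim R_n^*$ is regular by Lemma 4.1. If $\limsup R_n^*/R_n^S<1$, Theorem 5.1 excludes subsequences with $\eta\to0$ or $\eta\to\infty$. □

*Proof of Theorem 5.4.* Here $q\ge2$, also for T-splines, because $m\ge2$. Moreover $\gamma_S^{2q}=\frac14(I_q/\pi)^{2q}$. Let $b(\eta)$ be the supremum over $\xi$ of the lower bound in Proposition 4.2. By Lemma 4.1, Theorem 5.1, (2.1) and passage to subsequences, it suffices to prove that

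$$
b(\eta)\,v(\eta)^{2q}>\gamma_S^{2q}\qquad\text{for every }\eta\in[0,\infty). \tag{6.11}
$$

For $\eta>0$, define

$$
x(\omega)=\frac{\{2\sin(\omega/2)\}^{2r}}{\eta\,\omega^{2m}},\qquad X(\xi)=\sum_lx(\xi+2\pi l)=\frac1{\eta\nu(\xi)},\qquad F(x)=\frac{x^2}{(1+x)^2}.
$$

Then $\pi v(\eta)=\int_0^\pi F(X(\xi))\,d\xi$ and $\tau=x/X$. The function $x$ decreases strictly on $(0,2\pi)$. Let $\eta_1$ be the value of $\eta$ for which $x(3^{-a}\pi)=1$. In Steps 1–3 we assume $\eta\ge\eta_1$, so that $x(\omega_*)=1$ for some $\omega_*\in(0,3^{-a}\pi]$.

*Step 1: the variance without aliasing.* We claim that

$$
\int_0^\infty F(x(\omega))\,d\omega\ge\omega_*I_q. \tag{6.12}
$$

For $r=0$ this is an equality. Let $r\ge1$. On $(0,2\pi)$, the variable $t=x(\omega)^{-a}$ increases from 0 to $\infty$. Put $Y(t)=\omega/t$. Integration by parts gives

$$
\int_0^{2\pi}F(x(\omega))\,d\omega=I_q\,\mathbb EY(U).
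$$

By (6.8), $\mathbb EU^{2q-2}=1$, and $Y(1)=\omega_*$. Thus (6.12) follows from Jensen's inequality if $Y$ is a convex function of $t^{2q-2}$.

To check this, let $c=r/q$ and $y=1-(\omega/2)\cot(\omega/2)$. Then

$$
\frac{d\log Y}{d\log\omega}=-cy,\qquad \frac{d\log t}{d\log\omega}=1+cy,\qquad 
-\frac{dY}{d(t^{2q-2})}=\frac{Y}{(2q-2)t^{2q-2}}\cdot\frac{cy}{1+cy}.
$$

The power series of $y$ has nonnegative coefficients, so $y\ge\omega^2/12$. Therefore

$$
\omega y'=\omega^2/4-y+y^2\le2y+y^2 .
$$

The logarithmic derivative of $-dY/d(t^{2q-2})$ with respect to $\log\omega$ is then

$$
-cy-(2q-2)(1+cy)+\frac{\omega y'}{y(1+cy)}\le(4-2q)+\{1-(2q-1)c\}y\le0,
$$

because $q\ge2$ and $c\ge1/q$. This proves the convexity, and hence (6.12).

*Step 2: the effect of aliasing on the variance.* For $|\omega|\ge\pi$,

$$
\Big|\frac{\sin(\omega/2)}{\omega/2}\Big|\le\frac2\pi\le\frac{\sin(\omega_*/2)}{\omega_*/2},\qquad\text{so}\qquad x(\omega)\le\Big(\frac{\omega_*}{\omega}\Big)^{2q}\le\frac13\Big(\frac\pi\omega\Big)^{2q}. \tag{6.13}
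$$

Let $\delta(\xi)=\sum_{l\ne0}x(\xi+2\pi l)$. This function increases on $[0,\pi]$, because $\sin(\xi/2)$ increases and $\sum_{l\ne0}(\xi+2\pi l)^{-2m}$ is even and convex. By (6.13),

$$
\delta(\xi)\le\delta(\pi)\le\frac13\Big\{2\sum_{j\ge0}(2j+1)^{-4}-1\Big\}=\frac13\Big(\frac{\pi^4}{48}-1\Big)<0.35 .
$$

Put $\delta_*=\delta(\omega_*)>0$. The largest term of $\delta(\xi)$ is $x_1=x(2\pi-\xi)$, and $x_1\le\min\{x(\xi),1/3\}$. Since $F(x)/x=x/(1+x)^2$ increases on $[0,1]$,

$$
\sum_{l\ne0}F(x(\xi+2\pi l))\le\delta(\xi)\frac{x_1}{(1+x_1)^2}. \tag{6.14}
$$

Let $\xi\in[\omega_*,\pi]$. Then $x_1\le x(\xi)\le X(\xi)\le3/2$. The derivative $F'(x)=2x/(1+x)^3$ is unimodal, and

$$
F'(x_1)\ge\frac{x_1}{(1+x_1)^2},\qquad F'(3/2)=\frac{24}{125}>\frac3{16}\ge\frac{x_1}{(1+x_1)^2}.
$$

So $F(X(\xi))-F(x(\xi))$ is at least the right side of (6.14). Hence $F(X(\xi))\ge\sum_lF(x(\xi+2\pi l))$.

For $\xi<\omega_*$, (6.14) and $F(X(\xi))\ge F(x(\xi))$ show that the same inequality holds after subtracting $\delta_*x_1$ on the right. Integrating over $\xi$ and using (6.12) and (6.13), we obtain

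$$
\pi v(\eta)\ge\omega_*I_q-\delta_*\int_0^{\omega_*}\Big(\frac{\omega_*}{2\pi-\xi}\Big)^{2q}d\xi\ge\omega_*I_q-\frac{\delta_*\omega_*}{2q-1}\Big(\frac{\omega_*}\pi\Big)^{2q-1}.
$$

Now $(\omega_*/\pi)^{2q-1}\le3^{-3/4}<0.44$ and $(2q-1)^{-1}\le4a/3$. Also $I_q>0.83$, since $I_2=3\sqrt2\pi/16$ and $I_q\ge1-a\ge5/6$ for $q\ge3$. Thus $\pi v(\eta)\ge\omega_*I_q(1-0.71a\delta_*)$. Bernoulli's inequality gives

$$
v(\eta)^{2q}\ge4\omega_*^{2q}\gamma_S^{2q}(1-0.71\delta_*). \tag{6.15}
$$

*Step 3: the effect of aliasing on the bias.* At $\xi=\omega_*$ we have $\tau=1/(1+\delta_*)$ and $\vartheta_0=(1+\delta_*)/(2+\delta_*)$. Hence

$$
4\omega_*^{2q}b(\eta)\ge\frac{1+3\delta_*+\delta_*^2}{(1+\delta_*/2)^2}\ge1+\frac32\delta_*,
$$

where the last inequality holds for $\delta_*\le1/2$. Since $(1+1.5\delta_*)(1-0.71\delta_*)>1$ for $0<\delta_*<0.35$, (6.11) holds for $\eta\ge\eta_1$.

*Step 4: small $\eta$.* For $0\le\eta<\eta_1$ we have $v(\eta)\ge v(\eta_1)$ and $b(\eta)\ge\pi^{-2q}$. Apply (6.15) at $\eta_1$, where $\omega_*^{2q}=\pi^{2q}/3$. This gives

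$$
b(\eta)v(\eta)^{2q}\ge\tfrac43(1-0.71\times0.35)\,\gamma_S^{2q}>\gamma_S^{2q},
$$

which completes the proof. □

## Appendix A: Technical lemmas

**Lemma A.1.** *Let $\bar h=\min(h_e,1)$. For $s\in\mathcal S$,*

$$
\|s'\|\le C\bar h^{-1}\|s\|_\lambda,\qquad \|s\|_\infty^2\le C\bar h^{-1}\|s\|_\lambda^2 .
$$

*In particular, $\|k_x\|_\lambda^2\le C/\bar h$. For $f\in H^q$, there is $s_f\in\mathcal S$ with*

$$
\|f-s_f\|+h\|f'-s_f'\|\le Ch^q\|f^{(q)}\|,\qquad J(s_f)\le C\|f^{(q)}\|^2 .
$$

*For the smoothing spline, $s_f=f$.*

*Proof.* If $\bar h=h$, the first inequality is the inverse inequality for piecewise polynomials. Otherwise, use the Sobolev inequality

$$
t\|s'\|\le C(\|s\|+t^q\|s^{(q)}\|),\qquad 0<t\le1,
$$

with $t=\bar h$. For T-splines, apply it on $[h,1]$ to $\bar s(x)=h^{-1}\int_{x-h}^xs$. This is the spline of order $m+1$ with the same coefficients. On $[h,1]$ it satisfies $\|\bar s\|\le\|s\|$, $\|\bar s'\|\asymp\|s'\|$ and $\|\bar s^{(q)}\|^2=J(s)$.

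The second inequality follows from $\|s\|_\infty^2\le\|s\|^2+2\|s\|\|s'\|$.

For $s_f$, take a local $L_2$-bounded quasi-interpolant that reproduces polynomials of degree below $m$; see [5], or construct it by local least squares as in Lemma 3.2. Both bounds follow by subtracting a local Taylor polynomial of degree $q-1$, whose coefficients have vanishing $q$th differences. □

**Lemma A.2.** *For a regular tuning, $B_n=B+o(h_e^{2q})$ and $V_n=V+o(h_e^{-1})$.*

*Proof.* For $g\in H^1$, integration by parts and Assumption 1 give

$$
\Big|\int g\,d(Q_n-Q)\Big|\le o(h_e)\int|g'| . \tag{A.1}
$$

Let $G_n$, $G$ and $G_0$ be the operators on $(\mathcal S,\langle\cdot,\cdot\rangle_\lambda)$ that represent $\int st\,dQ_n$, $\int st\,dQ$ and $\int st\,dx$. By (A.1) and Lemma A.1, the operator $\Xi=G_n-G$ has norm $o(1)$. Also $0\le G\le I$ and $\operatorname{tr}G_0=\int\|k_x\|_\lambda^2dx\le C/h_e$. Hence

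$$
V_n=\operatorname{tr}\{G_0(I+\Xi)^{-1}G_n(I+\Xi)^{-1}\}=\operatorname{tr}(G_0G)+o(h_e^{-1})=V+o(h_e^{-1}).
$$

Let $\|f^{(q)}\|\le1$ and $g=f-Sf$. For $t\in\mathcal S$,

$$
\langle Sf-s_f,t\rangle_\lambda=\int(f-s_f)t\rho-\lambda J(s_f,t).
$$

Thus $\|Sf-s_f\|_\lambda\le Ch_e^q$, and Lemma A.1 gives $\|g\|+h_e\|g'\|\le Ch_e^q$. Next,

$$
\langle(I+\Xi)(\mathbb E\hat f-Sf),t\rangle_\lambda=\int gt\,d(Q_n-Q).
$$

By (A.1), the right side is $o(h_e^q)\|t\|_\lambda$, uniformly in $f$. Therefore $\|\mathbb E\hat f-Sf\|=o(h_e^q)$ uniformly in $f$, which proves the claim for $B_n$. □

**Lemma A.3.** *Let $\phi_j\in H_0^q$, $j\ge1$, be the orthonormal eigenfunctions of $(-1)^q\phi^{(2q)}=\omega^{2q}\phi$, with frequencies $0<\omega_1\le\omega_2\le\cdots$. Let $0<\varepsilon<1/2$ and $\omega_0\ge1/\varepsilon$. Let $w$ lie in the span of the $\phi_j$ with $|\omega_j/\omega_0-1|\le\varepsilon$. Then, for every integer $l\ge0$,*

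$$
\|w^{(l)}\|_\infty^2\le C_l\,\varepsilon\,\omega_0^{2l+1}\|w\|^2,\qquad \|w^{(l)}\|^2\le(1+C_l\varepsilon)\,\omega_0^{2l}\|w\|^2 .
$$

*Proof.* We first verify two classical facts: $\omega_j=\pi j+O(1)$ and $\|\phi_j^{(l)}\|_\infty\le C_l\omega_j^l$. The first follows from the min-max principle, because $H_0^q$ has codimension $q$ in the periodic Sobolev space.

For the second, write $\phi_j$ as a combination of the functions

$$
e^{\pm\mathrm i\omega_jx},\qquad e^{-z\omega_jx},\qquad e^{-z\omega_j(1-x)},
$$

where $z$ runs over the $q-1$ roots of $z^{2q}=(-1)^q$ with positive real part. The first $q-1$ boundary conditions at each end form a Vandermonde system for the coefficients of the terms that decay from that end. The terms from the other end enter with exponentially small factors. So, for large $j$, all coefficients are bounded by a multiple of those of $e^{\pm\mathrm i\omega_jx}$. The latter are bounded, because $\|\phi_j\|=1$ and the decaying exponentials have norm $O(\omega_j^{-1/2})$.

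The function $w$ involves at most $C\varepsilon\omega_0$ eigenfunctions. The Cauchy–Schwarz inequality then gives the first claim.

Let $c_l=\omega_0^{-2l}\|w^{(l)}\|^2/\|w\|^2$. If $l$ is a multiple of $q$, the functions $\phi_j^{(l)}$ are orthogonal with norms $\omega_j^l$. Hence $c_l=1+O(\varepsilon)$ for such $l$. For every $l\ge1$, integration by parts and the first claim give

$$
c_l\le\tfrac12(c_{l-1}+c_{l+1})+C_l\varepsilon .
$$

Between consecutive multiples of $q$, the sequence $c_l+C\varepsilon l^2$ is therefore convex for a suitable $C$, and so is bounded by its end values. This proves the second claim. □

## References

[1] Bach, P. [2026], 'Truly optimal low rank thin plate spline smoothing using a truncated Demmler-Reinsch basis', arXiv:2609.30046.

[2] Barrow, D. L. and Smith, P. W. [1978], 'Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots', *Quarterly of Applied Mathematics* **36**(3), 293–304.

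[3] Carter, C. K., Eagleson, G. K. and Silverman, B. W. [1992], 'A comparison of the Reinsch and Speckman splines', *Biometrika* **79**(1), 81–91.

[4] Claeskens, G., Krivobokova, T. and Opsomer, J. D. [2009], 'Asymptotic properties of penalized spline estimators', *Biometrika* **96**(3), 529–544.

[5] de Boor, C. [1978], *A Practical Guide to Splines*, Springer, Berlin.

[6] Eilers, P. and Marx, B. [1996], 'Flexible smoothing with B-splines and penalties (with Discussion)', *Statist. Sci.* **11**, 89–121.

[7] Huang, J. Z. and Su, Y. [2021], 'Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence', *Ann. Statist.* **49**(6), 3383–3407.

[8] Nussbaum, M. [1985], 'Spline smoothing in regression models and asymptotic efficiency in $L_2$', *Ann. Statist.* **13**(3), 984–997.

[9] O'Sullivan, F. [1986], 'A statistical perspective on ill-posed inverse problems', *Statist. Sci.* **1**(4), 502–518.

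[10] Ruppert, D. [2002], 'Selecting the number of knots for penalized splines', *Journal of Computational and Graphical Statistics* **11**(4), 735–757.

[11] Ruppert, D., Wand, M. and Carroll, R. [2003], *Semiparametric Regression*, Cambridge University Press.

[12] Sande, E., Manni, C. and Speleers, H. [2019], 'Sharp error estimates for spline approximation: explicit constants, $n$-widths, and eigenfunction convergence', *Math. Models Methods Appl. Sci.* **29**(6), 1175–1205.

[13] Schoenberg, I. J. [1973], *Cardinal Spline Interpolation*, SIAM, Philadelphia.

[14] Schwarz, K. and Krivobokova, T. [2016], 'A unified framework for spline estimators', *Biometrika* **103**(1), 121–131.

[15] Silverman, B. W. [1984], 'Spline smoothing: the equivalent variable kernel method', *Ann. Statist.* **12**(3), 898–916.

[16] Speckman, P. [1985], 'Spline smoothing and optimal rates of convergence in nonparametric regression models', *Ann. Statist.* **13**(3), 970–983.

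[17] Wand, M. P. and Ormerod, J. T. [2008], 'On semiparametric regression with O'Sullivan penalized splines', *Aust. N. Z. J. Stat.* **50**(2), 179–198.

[18] Wang, X., Shen, J. and Ruppert, D. [2011], 'On the asymptotics of penalized spline smoothing', *Electron. J. Statist.* **5**, 1–17.

[19] Xiao, L. [2019], 'Asymptotic theory of penalized splines', *Electron. J. Statist.* **13**, 747–794.
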